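\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\e}{\epsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\ha}{\hat a}
\newcommand{\hth}{\hat\theta}
\newcommand{\hr}{\hat r}
\newcommand{\re}{\operatorname{Re}}
\newenvironment{proof}{\noindent\textbf{Proof\ }}{\hspace*{\fill}$\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\title{A Convex Relaxation of Sparse Time-Frequency Decomposition that Is Tight for Slowly Varying Incoherent Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a convex relaxation of the nonlinear $L^0$ problem of Hou and Shi, which asks for the fewest intrinsic mode functions $a(t)\cos\theta(t)$ that fit a signal. The relaxation, which we call nonlinear basis pursuit, minimizes a misfit plus the total amplitude and roughness of the modes over all measures on an infinite-dimensional dictionary. It takes neither an initial phase nor the number of modes as input. We prove that it is tight for a sum of $M$ slowly varying modes with amplitudes bounded above and below, provided that a coherence and the noise are small and the regularization parameter lies in a suitable range. The optimal decomposition is then unique, it consists of exactly $M$ modes, and these approximate the true modes uniformly up to the ends of the record. The coherence compares several derivatives of the phases, so the instantaneous frequencies may cross or touch. The constants do not depend on the length of the record. The result covers short gaps and random samples below the Nyquist rate. For sampled data, the solution can be approximated to any accuracy by a convex quadratic program of polynomial size.
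\end{abstract}

\section{Introduction}

Many measured signals are sums of a few oscillations whose amplitudes and frequencies drift in time. The Empirical Mode Decomposition \cite{Huang98} extracts such oscillations, called intrinsic mode functions (IMFs), by a sifting procedure. Hou and Shi \cite{HS13} proposed to define them by a variational principle instead. Given data $y$ and a very large dictionary of IMFs, they ask for the sparsest fit:
\[
P_\delta:\qquad \mbox{Minimize } M\quad\mbox{subject to}\quad \Big\|y-\sum_{k=1}^M a_k\cos\theta_k\Big\|_{L^2}\le\delta,
\]
where every $a_k\cos\theta_k$ belongs to the dictionary. This is an $L^0$ problem in which the basis itself is unknown.

For a finite dictionary there are two standard ways to attack an $L^0$ problem, matching pursuit \cite{MZ93} and basis pursuit \cite{CDS98}. Hou and Shi generalized the first. They pointed out that the second does not carry over readily to their infinite dictionary. A later $l^1$ formulation \cite{HS16} is convex only when the phases are frozen, and it needs the number of modes and a starting phase for each. To our knowledge, it has remained open whether $P_\delta$ has a convex relaxation that provably finds a sparsest decomposition.

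We give such a relaxation. In suitable units of time, a mode $b\cos\phi$ is charged the cost
\[
\gamma\int b+\int b\,\Big[(b'/b)^2+(\phi^{(s)})^2\Big],
\]
where $s\ge2$ is an integer and $\gamma>0$. Both the cost and the waveform are homogeneous of degree one in $b$. If we allow arbitrary nonnegative mixtures of modes, then misfit plus total cost is a convex function of the mixture. The question is whether its minimizer is sparse, since a mixture can spread over infinitely many modes.

Our main result, Theorem \ref{main}, says that it is. Suppose the data consist of $M$ slowly varying modes with amplitudes in a fixed range, plus noise. Suppose also that the coherence of Definition \ref{def-coh} is small, and that $\gamma$ is small but dominates the noise and the rate of variation. Then the optimal decomposition is unique, has exactly $M$ modes, and is uniformly close to the true one. For noiseless data and a somewhat smaller coherence, it solves $P_\delta$ over the modes of bounded amplitude, for a range of $\delta$. Theorem \ref{finite} reduces the computation to a quadratic program of polynomial size.

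The coherence is small when, at each time, any two phases differ strongly in at least one of their first $s-1$ derivatives, all frequencies are high, and the samples are well distributed. The frequencies need not be separated. Thus one convex program handles several difficulties listed as open in \cite{HS13}: intersecting frequencies, the end effect, and incomplete or sparse samples.

The main obstacle is the size of the dictionary. A competing mode can follow one true mode, leave it, and join another, as often as it likes in a long record. Matching pursuit can prefer such mixed modes even when the frequencies are well separated (Remark \ref{greedy}). We must show that none of them lowers the convex objective, with no error term at all. We do this window by window. Near a true mode, the first variation is an exact differential. Away from the true modes there is a definite loss, which pays for the boundary terms.

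The result has limits. Our dictionary is defined by derivative bounds at one time scale, like the scale separation condition of \cite{HS13}, and not by the band-limited spaces $V(\theta)$ used there. The modes must persist through the record, and we include no trend. The constants are not explicit, and we make no claim about practical running time.

The paper is arranged as follows. Section 2 reviews related methods. Section 3 introduces nonlinear basis pursuit, and Section 4 proves that it is tight. Section 5 applies the result to $P_\delta$, to data with poor scale separation, and to sparse samples. Section 6 concludes. Two technical proofs are given in the Appendix.

\section{Brief review of related decomposition methods}

\noindent{\bf Nonlinear matching pursuit.}
Hou and Shi \cite{HS13} showed that one step of their iteration is accurate up to the scale separation factor $\e$, given a good phase and well-separated frequencies. Hou, Shi and Tavallali \cite{HST14} proved convergence and exact recovery for a periodic mode plus a mean, also from sparse samples, again from a close initial phase. Liu, Hou and Shi \cite{LHS15} proved that the sparsest decomposition of a well-separated signal is unique up to $O(\e)$. Under a stronger separation, they showed that a global minimizer of the greedy step is within $O(\sqrt\e)$ of a true mode. That step is itself nonconvex.

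\vspace{2mm}\noindent{\bf Time-frequency representations.}
Synchrosqueezing \cite{DLW11} approximately recovers modes with separated frequencies, and chirplet versions treat crossings \cite{CW23}. These methods do not minimize a functional. Variational principles for a concentrated representation were proposed in \cite{DLW11} and \cite{KMW15}. The functional of \cite{KMW15} is convex when an auxiliary chirp rate is fixed, and is treated by alternating minimization. Chirplet path pursuit \cite{CCH08} detects a single chirp by optimizing over paths in a graph. Our finite program uses a graph of a similar kind.

\vspace{2mm}\noindent{\bf Basis pursuit over measures.}
For atoms with finitely many parameters, such as pure tones, there is a theory of exact recovery \cite{CF14} and of exact support size under noise \cite{DP15}. Carioni and Del Grande \cite{CD23} extended the latter to general convex regularizers, assuming a nondegenerate dual certificate. Mixtures of curves are used in dynamic inverse problems \cite{BCFR23,DT24}. Our cost combines the growth term of unbalanced transport \cite{CPSV18} with a spline term as in \cite{BGV19}. We take the idea of lifting to measures from this literature. Our contribution is to construct the certificate for the dictionary of IMFs, under conditions on the signal and uniformly in the length of the record.

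The proof follows the primal-dual witness scheme for the Lasso \cite{Tropp06,Wai09}, and our coherence is modeled on the cumulative coherence used in \cite{Tropp06}. The identity near a true mode is a calibration in the sense of the classical calculus of variations.

\section{Sparse time-frequency decomposition based on nonlinear basis pursuit}

We choose the unit of time so that the record is $[0,T]$ with $T$ a positive integer. The intervals $I=[n-1,n]$ are called \emph{windows}, and $t_I$ is the left endpoint of $I$.

The sampling is described by a finite positive measure $\nu$ on $[0,T]$ with no mass at the integers. It may be Lebesgue measure or a weighted sum of point masses. The data are a real function $y\in L^2(\nu)$.

\subsection{Dictionary}

Fix an integer $s\ge2$ and a bound $\Omega\ge2$. The dictionary $\A$ consists of all pairs $(b,\phi)\in W^{1,\infty}(0,T)\times W^{s,\infty}(0,T)$ with
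\begin{equation}\label{dict}
b>0,\quad |b'|\le b,\quad \phi'\ge0,\quad |\phi^{(s)}|\le1,\quad |\phi^{(j)}|\le\Omega\ \ (1\le j<s).
\end{equation}
We call such a pair an \emph{atom}, and write $\beta=\log b$. We give $\A$ the Borel sets of $H^1\times H^s$. For $\gamma>0$, the cost of an atom is
\[
J(b,\phi)=\gamma\int_0^T b\,d\nu+\int_0^T b\,\big[(\beta')^2+(\phi^{(s)})^2\big]dt .
\]

\subsection{Nonlinear basis pursuit}

A \emph{mixture} is a nonnegative measure $\Pi$ on $\A$ with $\int b(0)\,d\Pi<\infty$. It produces the signal $f_\Pi=\int b\cos\phi\,d\Pi$. Nonlinear basis pursuit is the convex problem
\[
BP:\qquad\mbox{Minimize}\quad \E(\Pi)=\frac12\|y-f_\Pi\|_{L^2(\nu)}^2+\int J\,d\Pi\quad\mbox{over all mixtures }\Pi .
\]
An ordinary decomposition into finitely many modes is a finite sum of Dirac masses.

Splitting an atom into multiples of itself changes nothing, so we describe a mixture by its \emph{density}
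\[
\rho_t=\int b(t)\,\delta_{x_\phi(t)}\,d\Pi,\qquad x_\phi=\big(\phi\ \mathrm{mod}\ 2\pi,\ \phi',\dots,\phi^{(s-1)}\big).
\]
Its marginal in the variable $\phi'$ is a time-frequency representation. We compare densities in the norm $\|\rho\|_{BL}=\sup\int F\,d\rho$, taken over $1$-Lipschitz functions $F$ with $|F|\le1$.

\subsection{A finite quadratic program}\label{sec-finite}

Suppose that $\nu$ is a finite sum of point masses. Fix a positive integer $N$, and put $\tau=1/N$ and $\chi=\tau^{s+1}/s!$. We build a directed graph as follows.
\begin{itemize}
\item A vertex is a time in $\tau\mathbb Z\cap[0,T]$ together with values $x_0,\dots,x_{s-1}$ of $\phi,\dots,\phi^{(s-1)}$. We require $\tau^jx_j/j!\in\chi\mathbb Z$ for all $j$, $|x_0|\le8+\Omega T$, and $|x_j|\le\Omega$ for $j\ge1$.
\item An edge $e$ leaves a vertex with constant values $\beta'_e,\phi_e^{(s)}\in\tau\mathbb Z\cap[-1,1]$ and lasts for time $\tau$. We keep it if it obeys \eqref{dict} and ends at a vertex.
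\end{itemize}
The lattice condition is preserved along an edge, because the scaled Taylor coefficients $\tau^j\phi^{(j)}/j!$ are transformed by a matrix of binomial coefficients.

The unknown $X_e\ge0$ is the amplitude at the start of $e$. At every vertex with time in $(0,T)$ we impose
\[
\sum_{e\ \mathrm{entering}}\exp(\tau\beta'_e)X_e=\sum_{e\ \mathrm{leaving}}X_e .
\]
An edge with $X_e>0$ then extends to a path of such edges from time $0$ to time $T$. Subtracting the largest admissible amplitude along this path empties at least one edge. Repeating this, we write every feasible $X$ as a finite mixture $\Pi$, with at most one atom per edge. Both $f_\Pi$ and $\int J\,d\Pi$ are linear in $X$. Minimizing $\E$ over $X$ is therefore a convex quadratic program, which we call $BP_N$.

\section{Tightness for slowly varying incoherent data}

We first state what we require of the signal and of the sampling.

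\begin{definition}[Slowly varying signal]\label{def-slow}
A signal $f=\sum_{k=1}^Ma_k\cos\theta_k$ is slowly varying with parameters $A\ge1$ and $\e\ge0$ if, on $[0,T]$ and for every $k$,
\[
A^{-1}\le a_k\le A,\quad |a_k'|\le\e,\quad|\theta_k^{(s)}|\le\e,\quad\theta_k'>0,\quad|\theta_k^{(j)}|\le\Omega-1\ \ (1\le j<s).
\]
\end{definition}

For a finite signed measure $\zeta$ we use the weak norm
\[
\|\zeta\|_*=\sup\Big|\int_Ke^{iP}d\zeta\Big| .
\]
The supremum is over all windows $I$, all intervals $K\subset I$, and all real polynomials $P$ of degree less than $s$ with $|P^{(j)}(t_I)|\le2\Omega$ for $1\le j<s$.

To allow for gaps, we fix a set $E$ whose intersection with each window consists of at most two intervals, of total length at least $1/2$. Let $\nu_0$ be Lebesgue measure on $E$. Finally, put
\[
d_t(\phi,\psi)=\max_{1\le j<s}|\phi^{(j)}(t)-\psi^{(j)}(t)| .
\]

\begin{definition}[Coherence]\label{def-coh}
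The coherence of the signal and the sampling is
\[
\mu=M\|\nu-\nu_0\|_*+\sup_{t,k}\Big(\sum_{l\ne k}d_t(\theta_k,\theta_l)^{-\frac1{s-1}}+\sum_{l=1}^M\theta_l'(t)^{-\frac1{s-1}}\Big).
\]
\end{definition}

\begin{theorem}\label{main}
There are constants $c_0,C_0>0$, depending only on $s$ and $A$, with the following property. Let $y=f+z$, where $f$ is as in Definition \ref{def-slow}, and let $\sigma=\|z\nu\|_*$. Assume that
\begin{equation}\label{hyp}
\mu\le c_0,\qquad0<\gamma\le c_0,\qquad\e+\sigma\le c_0\gamma,
\end{equation}
and put $\eta=\e+\sigma+\mu\gamma$. Then there are atoms $(\ha_k,\hth_k)\in\A$, $k=1,\dots,M$, such that:
\begin{itemize}
\item[(a)] The mixture $\hat\Pi=\sum_k\delta_{(\ha_k,\hth_k)}$ solves $BP$. Every solution is carried by the atoms $(c\,\ha_k,\hth_k+2\pi n)$ with $c>0$ and $n\in\mathbb Z$, and has the same density $\hat\rho_t=\sum_k\ha_k(t)\,\delta_{x_{\hth_k}(t)}$.
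\item[(b)] For every $k$, uniformly on $[0,T]$,
\[
|\ha_k+2\gamma-a_k|+|\ha_k'|+\sum_{j=0}^{s}|\hth_k^{(j)}-\theta_k^{(j)}|\le C_0\eta .
\]
\item[(c)] If $\E(\Pi)\le\E(\hat\Pi)+\xi$ and $M\xi\le\gamma$, then the density of $\Pi$ satisfies
\[
\sup_t\|\rho_t-\hat\rho_t\|_{BL}\le C_0M^{3/2}(\xi/\gamma)^{1/2}.
\]
\end{itemize}
\end{theorem}

The shift $2\gamma$ in (b) is the usual $l^1$ shrinkage and can be added back. If $\e+\sigma>0$, the choice $\gamma=(\e+\sigma)/c_0$ makes all errors $O(\e+\sigma)$.

\begin{theorem}\label{finite}
Assume the hypotheses of Theorem \ref{main}, and let $\nu$ be a finite sum of point masses. Put $V=MT+\|y\|_{L^1(\nu)}$. There is $C_1=C_1(s,A)$ such that, for $N\ge C_1VT^s$, the program $BP_N$ has at most $(\Omega TN)^{C_1}$ variables and constraints, and its optimal value is at most
\[
\E(\hat\Pi)+C_1M^2VT^s/N .
\]
\end{theorem}

The bound $\mu\le1$ forces $M\le\Omega$. So by part (c), we obtain $\hat\rho_t$ to accuracy $\varrho$ from a program whose size is polynomial in $T$, $\Omega$, $\|y\|_{L^1(\nu)}$, $1/\gamma$ and $1/\varrho$, with an exponent that does not grow with $M$. For small $\varrho$, the modes are the $M$ widely separated clusters of the computed density. Theorem \ref{finite} is proved in the Appendix.

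\medskip
From now on, $c$ and $C$ are positive constants that depend only on $s$ and $A$. We choose $c_0$ last. Under \eqref{hyp} we have $\eta\le2c_0\gamma$ and $\nu(I)\le2$. Also, $\theta_k'$ and $d_t(\theta_k,\theta_l)$ for $k\neq l$ are at least $1/c_0$.

We use two standard facts. The first is van der Corput's estimate \cite[Proposition 2.1]{SW01}: for a real polynomial $P=\sum_{j\le m}c_jt^j$ and an interval $K\subset[0,1]$,
\begin{equation}\label{vdc}
\Big|\int_Ke^{iP}dt\Big|\le C_m\big(\max_{j\ge1}|c_j|\big)^{-1/m}.
\end{equation}
The second is that, for $m=1$ and $m=s$,
\begin{equation}\label{poincare}
\|h\|_{H^m(I)}^2\le C\int_Ih^2d\nu_0+C\int_I(h^{(m)})^2dt .
\end{equation}
To see this, subtract the Taylor polynomial of $h$ of degree $m-1$, and note that $E\cap I$ contains an interval of length $1/4$.

For a complex function $G$, put $|G|_I=\sup_I|G|+\int_I|G'|$. This norm is submultiplicative. We call a phase $\phi$ \emph{admissible} on $I$ if $\|\phi^{(s)}\|_{L^2(I)}\le1$, $\phi'(t_I)\ge0$, and $|\phi^{(j)}(t_I)|\le\Omega$ for $1\le j<s$. The phases of all atoms are admissible, and so are the $\theta_k$. Let $k(I,\phi)$ be an index $k$ that minimizes $d_{t_I}(\phi,\theta_k)$.

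The proof of Theorem \ref{main} needs five lemmas. The first two say that an admissible phase resonates with at most one true mode on each window.

\begin{lemma}\label{lem-osc}
Let $\Phi$ be $0$, $\phi$ or $\phi\pm\psi$, with $\phi,\psi$ admissible on $I$. For every interval $K\subset I$,
\[
\Big|\int_KGe^{i\Phi}d\zeta\Big|\le3\|\zeta\|_*|G|_I,\qquad
\Big|\int_KGe^{i\Phi}d\nu_0\Big|\le C\,d_{t_I}(\Phi,0)^{-\frac1{s-1}}|G|_I .
\]
\end{lemma}
\begin{proof}
Let $P$ be the Taylor polynomial of $\Phi$ at $t_I$ of degree $s-1$. Then $|\Phi'-P'|\le2$ on $I$, so $\tilde G=Ge^{i(\Phi-P)}$ satisfies $|\tilde G|_I\le3|G|_I$. By Fubini's theorem,
\[
\int_K\tilde Ge^{iP}d\zeta=\tilde G(t_I)\int_Ke^{iP}d\zeta+\int_I\tilde G'(t)\Big(\int_{K\cap(t,\infty)}e^{iP}d\zeta\Big)dt .
\]
This gives the first bound. For the second, take $\zeta=\nu_0$ and apply \eqref{vdc} on at most two intervals.
\end{proof}

\begin{lemma}\label{lem-inc}
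Let $\phi$ be admissible on $I$, let $k=k(I,\phi)$, and let $R=\sum_l\re(G_le^{i\theta_l})$. For every interval $K\subset I$, and for $\nu'$ equal to either $\nu$ or $\nu_0$,
\[
\Big|\int_KRHe^{i\phi}d\nu-\frac12\int_K\overline{G_k}He^{i(\phi-\theta_k)}d\nu'\Big|\le C\mu\,|H|_I\max_l|G_l|_I .
\]
In particular,
\begin{equation}\label{crude}
\Big|\int_K(z+R)He^{i\phi}d\nu\Big|\le C\big(\sigma+\max_l|G_l|_I\big)|H|_I .
\end{equation}
\end{lemma}
\begin{proof}
Expanding $R$ gives $2M$ terms, with phases $\phi\pm\theta_l$. By Lemma \ref{lem-osc}, replacing $\nu$ by $\nu_0$ in any of them costs at most $3\|\nu-\nu_0\|_*|H|_I|G_l|_I$. We have $d_{t_I}(\phi+\theta_l,0)\ge\theta_l'(t_I)$ for all $l$. For $l\ne k$, the choice of $k$ and the triangle inequality give $d_{t_I}(\phi,\theta_l)\ge\frac12d_{t_I}(\theta_k,\theta_l)$. Now apply the second bound of Lemma \ref{lem-osc} to every term except the one with phase $\phi-\theta_k$, and sum. For \eqref{crude}, also apply the first bound with $\zeta=z\nu$.
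\end{proof}

Next we construct the candidate solution, as a stationary point among decompositions with $M$ modes. The proof is a contraction argument and is given in the Appendix.

\begin{lemma}\label{lem-stat}
There are functions $\ha_k=e^{\hat\beta_k}$ and $\hth_k$ such that, for all $k$ and $I$,
\begin{equation}\label{close}
\|\hat\beta_k-\log(a_k-2\gamma)\|_{H^1(I)}+\|\hth_k-\theta_k\|_{H^s(I)}\le C\eta .
\end{equation}
Moreover, with $\hat f=\sum_k\ha_k\cos\hth_k$ and $\hr=y-\hat f$, we have for all $g\in H^1(0,T)$ and $h\in H^s(0,T)$
\begin{align}
\int\ha_k(\gamma-\hr\cos\hth_k)g\,d\nu+\int\Big(\ha_k\big[(\hat\beta_k')^2+(\hth_k^{(s)})^2\big]g+2\ha_k'g'\Big)dt&=0,\label{ELa}\\
\int\hr\,\ha_k\sin\hth_k\,h\,d\nu+2\int\ha_k\hth_k^{(s)}h^{(s)}dt&=0.\label{ELp}
\end{align}
\end{lemma}

By \eqref{close}, $\hth_k$ is admissible on every window and $k(I,\hth_k)=k$. Put $\hat B_l=\ha_le^{i(\hth_l-\theta_l)}$. Then
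\[
\hr=z+\sum_l\re\big((a_l-\hat B_l)e^{i\theta_l}\big),\qquad|a_l-\hat B_l-2\gamma|_I\le C\eta .
\]
Lemmas \ref{lem-osc} and \ref{lem-inc} now give the basic property of the residual. For $\phi$ admissible on $I$, $k=k(I,\phi)$, $K\subset I$ and $\nu'\in\{\nu,\nu_0\}$,
\begin{equation}\label{res}
\Big|\int_K\hr He^{i\phi}d\nu-\gamma\int_KHe^{i(\phi-\hth_k)}d\nu'\Big|\le C\eta|H|_I .
\end{equation}

We now integrate the stationarity equations. Fix $k$, drop it from the notation, and define
\begin{gather*}
q(t)=\int_{[0,t]}\ha(\gamma-\hr\cos\hth)\,d\nu+\int_0^t\ha\big[(\hat\beta')^2+(\hth^{(s)})^2\big],\\
p_0(t)=\int_{[0,t]}\hr\,\ha\sin\hth\,d\nu,\qquad p_j(t)=-\int_0^tp_{j-1}\quad(1\le j<s).
\end{gather*}
Write $p\cdot h=\sum_{j<s}p_jh^{(j)}$. The product rule gives
\begin{equation}\label{prod}
d(p\cdot h)=h\,dp_0+p_{s-1}h^{(s)}dt .
\end{equation}

\begin{lemma}\label{lem-mom}
The functions $q,p_0,\dots,p_{s-1}$ vanish at $0$ and $T$ and are bounded by $C\eta$. Almost everywhere, $q=2\ha'$ and $p_{s-1}=2\ha\,\hth^{(s)}$.
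\end{lemma}
\begin{proof}
They vanish at $0$ by definition. After integration by parts, \eqref{ELa} and \eqref{ELp} become
\[
q(T)g(T)+\int(2\ha'-q)g'\,dt=0,\qquad(p\cdot h)(T)+\int(2\ha\,\hth^{(s)}-p_{s-1})h^{(s)}dt=0 .
\]
The functions $g'$ and $h^{(s)}$ and the values at $T$ can be prescribed independently. This gives the identities and the vanishing at $T$. By \eqref{close}, $q$ and $p_{s-1}$ then have norm $O(\eta)$ in $L^2(I)$.

Take $\phi=\hth$, $H=\ha$ and $\nu'=\nu$ in \eqref{res}. The real and imaginary parts show that $q$ and $p_0$ oscillate by $O(\eta)$ on $I$. Hence $|q|\le C\eta$. Since $p_{s-1}^{(j)}=(-1)^jp_{s-1-j}$, the function $p_{s-1}$ agrees with a polynomial of degree less than $s$ up to $O(\eta)$, together with its first $s-1$ derivatives. The $L^2$ bound shows that the coefficients of this polynomial are $O(\eta)$. Hence $|p_j|\le C\eta$ for all $j$.
\end{proof}

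Lemma \ref{lem-mom} and \eqref{close} prove part (b) of the theorem. They also show that $(\ha_k,\hth_k)\in\A$, with room to spare in each constraint of \eqref{dict}.

The last lemma says that $\hr$ is a dual certificate. For an atom $(b,\phi)$, define
\[
Q(b,\phi)=J(b,\phi)-\int\hr\,b\cos\phi\,d\nu=\sum_IQ_I,
\]
where $Q_I$ is the contribution of the window $I$. Put $b_I=b(t_I)$. By \eqref{dict}, $b$ is comparable to $b_I$ on $I$, and $|b|_I\le Cb_I$.

Fix $\kappa=\kappa(s)\in(0,1)$ such that $\|h\|_{H^s(I)}\le\kappa$ implies $|h^{(j)}|\le1/2$ on $I$ for $0\le j<s$. We say that the atom is \emph{near $k$} on $I$ if, for some integer $n$, the function $h=\phi-\hth_k-2\pi n$ satisfies $\|h\|_{H^s(I)}\le\kappa$. The pair $(k,n)$ is then unique. It is also the same on adjacent near windows, as one sees at their common endpoint. On a near window we set
\[
u=e^g=b/\ha_k,\qquad D_I^2=\|g'\|_{L^2(I)}^2+\|h\|_{H^s(I)}^2 .
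\]
Any other window is called \emph{far}, and there we set $D_I=1$.

\begin{lemma}\label{lem-cert}
Every atom satisfies $Q\ge c\gamma\sum_Ib_ID_I^2$. If no window is far, then also $Q\le C\sum_Ib_ID_I^2$.
\end{lemma}
\begin{proof}
\emph{Step 1: far windows.} Let $k=k(I,\phi)$ and $h=\phi-\hth_k$. Apply \eqref{res} with $H=b$ and $\nu'=\nu_0$, and use Lemma \ref{lem-osc} to replace $\gamma\int_I b\,d\nu$ by $\gamma\int_I b\,d\nu_0$. Since $(\phi^{(s)})^2\ge\frac12(h^{(s)})^2-C\eta^2$ and $\gamma\le1$, we get
\[
Q_I\ge c\gamma b_I\,Z(h)-C\eta b_I,\qquad Z(h)=\int_I(1-\cos h)\,d\nu_0+\int_I(h^{(s)})^2dt .
\]

We claim that $Z(h)\ge c$ whenever $h$ has $H^s(I)$ distance more than $\kappa$ from the constants in $2\pi\mathbb Z$. If not, take $I=[0,1]$ and a sequence of such functions $h_m$, with sets $E_m$, along which $Z\to0$. Passing to a subsequence, all $E_m$ contain a common interval $K$ of length $1/5$. We have $h_m=P_m+o(1)$ in $H^s$, with polynomials $P_m$ of degree less than $s$. We may assume $P_m(0)\in[0,2\pi)$. Since $\int_K\cos P_m\to|K|$, the coefficients of $P_m$ are bounded by \eqref{vdc}. A limit polynomial $P$ has $\cos P=1$ on $K$, so it is a constant in $2\pi\mathbb Z$. This is a contradiction.

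Since $\eta\le2c_0\gamma$, we conclude that on every far window
\begin{equation}\label{far}
Q_I\ge c\gamma b_I .
\end{equation}

\emph{Step 2: near windows.} Let the atom be near $k$ on $I$, drop the index $k$, and put $S=u\,(q+p\cdot h)$. By \eqref{prod} and Lemma \ref{lem-mom},
\begin{align*}
dS={}&b\,\big(\gamma-\hr\cos\hth+\hr h\sin\hth\big)\,d\nu\\
&+b\,\big[(\hat\beta')^2+2\hat\beta'g'+(\hth^{(s)})^2+2\hth^{(s)}h^{(s)}\big]dt+ug'\,(p\cdot h)\,dt .
\end{align*}
Let $H=b\,(e^{ih}-1-ih)$. Then $b\cos\phi=b\cos\hth-bh\sin\hth+\re(He^{i\hth})$. Comparing $dS$ with the integrand of $Q_I$ gives the exact identity
\begin{equation}\label{calib}
Q_I-\int_IdS=\int_Ib\big[(g')^2+(h^{(s)})^2\big]dt-\int_Iug'\,(p\cdot h)\,dt-\re\int_I\hr He^{i\hth}d\nu .
\end{equation}
The second term on the right is $O(\eta b_ID_I^2)$ by Lemma \ref{lem-mom}. Since $|H|_I\le Cb_ID_I^2$, estimate \eqref{res} with the phase $\hth$ shows that the third term, with its sign, equals
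\[
\gamma\int_Ib\,(1-\cos h)\,d\nu_0+O(\eta b_ID_I^2).
\]
Here $h^2/4\le1-\cos h\le h^2$. Using \eqref{poincare} and $\eta\le2c_0\gamma$, we obtain
\begin{equation}\label{near}
c\gamma b_ID_I^2\le Q_I-\int_IdS\le Cb_ID_I^2 .
\end{equation}

\emph{Step 3: summation.} Along a maximal run of near windows the pair $(k,n)$ is constant, so the terms $\int_IdS$ add up to the difference of $S$ at the two ends of the run. At $0$ and $T$ we have $S=0$. Any other end is an endpoint of a far window $I'$, and there $|S|\le C\eta b_{I'}$. Each far window is charged at most twice, so \eqref{far} absorbs these terms when $c_0$ is small. This proves the lower bound. If no window is far, there are no boundary terms, and the upper bound follows from \eqref{near}.
\end{proof}

\begin{proof}\textbf{of Theorem \ref{main}}:
Part (b) is already proved. Lemma \ref{lem-cert} gives $Q\ge0$ on $\A$ and $Q(\ha_k,\hth_k)=0$. Expanding the square in $\E$, we find for every mixture
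\begin{equation}\label{gap}
\E(\Pi)-\E(\hat\Pi)=\frac12\|f_\Pi-\hat f\|_{L^2(\nu)}^2+\int Q\,d\Pi .
\end{equation}
So $\hat\Pi$ is a minimizer. For any minimizer, almost every atom has $D_I=0$ on all windows, and is therefore of the form stated in (a). The claim about the density is the case $\xi=0$ of (c).

To prove (c), fix a window $I$. By \eqref{gap} and Lemma \ref{lem-cert},
\[
\|f_\Pi-\hat f\|_{L^2(\nu)}^2\le2\xi,\qquad\int b_ID_I^2\,d\Pi\le C\xi/\gamma .
\]
Let $w_k$ be the integral of $u(t_I)$ over the atoms that are near $k$ on $I$, and let $w=\max_k|w_k-1|$. Put $\omega=(M\xi/\gamma)^{1/2}\le1$. The far atoms contribute at most $C\xi/\gamma$ to $\int b_I\,d\Pi$, so this integral is at most $CM(1+w)$. By the Cauchy--Schwarz inequality,
\[
\int b_ID_I\,d\Pi\le C\omega(1+w)^{1/2}.
\]
For a near atom and $t\in I$, we have $|u(t)-u(t_I)|\le Cb_ID_I$ and $|h^{(j)}(t)|\le CD_I$ for $j<s$. For a far atom, $b(t)\le Cb_ID_I$. Hence
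\begin{equation}\label{cluster}
\Big\|\rho_t-\sum_kw_k\ha_k(t)\,\delta_{x_{\hth_k}(t)}\Big\|_{BL}\le C\omega(1+w)^{1/2},\qquad t\in I .
\end{equation}
Testing with the cosine of the first coordinate, we see that $f_\Pi-\hat f$ differs on $I$ from $R=\sum_l(w_l-1)\ha_l\cos\hth_l$ by at most $C\omega(1+w)^{1/2}$.

Choose $k$ with $|w_k-1|=w$. Lemma \ref{lem-inc}, with $G_l=(w_l-1)\hat B_l$, $H=1$ and $\phi=\hth_k$, gives
\[
\Big|\int_IR\cos\hth_k\,d\nu\Big|\ge\frac w2\int_I\ha_k\,d\nu_0-C\mu w\ge cw .
\]
Therefore $w\le C\sqrt\xi+C\omega(1+w)^{1/2}$, and so $w\le C\omega$. Now \eqref{cluster} gives $\|\rho_t-\hat\rho_t\|_{BL}\le CM\omega$, which is (c).
\end{proof}

\section{Applications}

\subsection{The sparsest decomposition}

We first check that the convex program solves the problem from which we started.

\begin{corollary}\label{cor-L0}
Assume the hypotheses of Theorem \ref{main}, with $z=0$. There are $c,C>0$, depending only on $s$ and $A$, such that if $M\mu\le c$ and $C\gamma\sqrt{MT}\le\delta\le c\sqrt T$, then $(\ha_k,\hth_k)_{k\le M}$ is an optimal solution of $P_\delta$ in $L^2(\nu)$, over the atoms of $\A$ with amplitude at most $A$.
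\end{corollary}
\begin{proof}
By (b), $\ha_k\le A$. Write $\hr=\sum_k\re(G_ke^{i\theta_k})$ with $|G_k|_I\le C\gamma$. Applying \eqref{crude} once for each $k$ gives $\int_I\hr^2d\nu\le CM\gamma^2$. So the decomposition is feasible.

Now take fewer than $M$ atoms $(b_j,\phi_j)$ with $b_j\le A$. On each window, some index $k$ differs from all the $k(I,\phi_j)$. By Lemma \ref{lem-inc},
\[
\int_If\cos\theta_k\,d\nu\ge\frac1{4A}-C\mu,\qquad\Big|\int_Ib_j\cos\phi_j\cos\theta_k\,d\nu\Big|\le C\mu .
\]
If $M\mu$ is small, the residual therefore has norm at least $1/(16A)$ in $L^2(I,\nu)$, on every window. So these atoms are not feasible.
\end{proof}

\begin{remark}\label{greedy}\rm
Greedy extraction can fail under the same hypotheses. Let $s=2$, let $\nu$ be Lebesgue measure, and let $f=a_1\cos\omega_1t+a_2\cos\omega_2t$ with $\omega_1$ and $\omega_2-\omega_1$ large. Let $(a_1,a_2)$ be $(2,1)$ on the first half of the record and $(1,2)$ on the second, apart from a slow transition of fixed length. As $T\to\infty$, subtracting either true mode leaves energy $5T/4+o(T)$. An atom of amplitude $2$ that passes from the first phase to the second in bounded time leaves only $T/2+o(T)$. So for large $T$, a best single atom in the least-square sense is at $L^2$ distance at least $0.4\sqrt T$ from both true modes.
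\end{remark}

\subsection{Data with poor scale separation}

In physical units, the hypotheses reduce to one dimensionless condition.

\begin{corollary}\label{cor-scale}
Let $f=\sum_{k=1}^Ma_k\cos\theta_k$ be known without noise on $[0,T_0]$, with $A^{-1}\le a_k\le A$. Suppose that for some $\Delta,\e_1>0$, at all times and for all $k$ and $l\ne k$,
\[
\theta_k'\ge\Delta,\quad\max_{1\le j<s}|\theta_k^{(j)}-\theta_l^{(j)}|^{1/j}\ge\Delta,\quad|a_k'|\le\e_1\Delta,\quad|\theta_k^{(s)}|\le\e_1\Delta^s .
\]
There is $C_2=C_2(s,A,M)$ such that the following holds if $\e_1\le1/C_2$ and $T_0\Delta\ge C_2$. For a suitable window length, a suitable $\gamma$ and all large $\Omega$, the solution of $BP$ is unique and has exactly $M$ modes. The errors are at most $C_2\e_1$ in amplitude and phase, and at most $C_2\e_1\Delta$ in frequency.
\end{corollary}
\begin{proof}
Put $K_0=(2M/c_0)^{s-1}$. Choose a window length in $[K_0/\Delta,2K_0/\Delta]$ that divides $T_0$, and rescale time. Then $\mu\le2MK_0^{-1/(s-1)}=c_0$, and we may take $\e=(2K_0)^s\e_1$. Apply Theorem \ref{main} with $\gamma=\e/c_0$.
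\end{proof}

\noindent\textbf{Example 1.}
Consider a well-separated signal in the sense of \cite{HS13}, so that $|a_k'|\le\e\theta_k'$, $|\theta_k''|\le\e(\theta_k')^2$ and $\theta_k'\ge d\,\theta_{k-1}'$ with $d>1$. Suppose that its amplitudes and frequencies lie in fixed compact subsets of $(0,\infty)$. With $s=2$ we can take $\Delta$ fixed and $\e_1=O(\e)$. For small $\e$ and a long enough record, the convex program attains the accuracy $O(\e)$ of the local analysis in \cite{HS13}, with no initial phase.

\vspace{2mm}\noindent\textbf{Example 2.}
Let $\theta_k=L\varphi_k$ on $[0,1]$. Assume that the $\varphi_k$ are real analytic on $[0,1]$, that $\varphi_k'>0$, and that no difference $\varphi_k-\varphi_l$ is constant. Let the $a_k$ be fixed positive $C^1$ functions. The zeros of $\varphi_k'-\varphi_l'$ have finite order, so for some $s$ the quantity $\max_{1\le j<s}|\varphi_k^{(j)}-\varphi_l^{(j)}|$ is bounded below. We can take $\Delta$ of order $L^{1/(s-1)}$ and $\e_1=O(L^{-1/(s-1)})$. So the relaxation is tight for all large $L$, however the frequencies intersect.

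Transversal crossings need $s=3$ and give errors $O(L^{-1/2})$ in amplitude and phase. The phases $6\pi Lt+\pi L$ and $8\pi Lt+L\sin2\pi t$ have tangent frequencies, and were used in \cite{LHS15} to show that the sparsest decomposition need not be unique. Here $s=4$ applies, and $BP$ selects the smooth decomposition.

\begin{remark}\rm
The smallness of $\e_1$ cannot be dropped. For $\omega\ge2\Delta$, the signal $\cos\omega t+\frac12\cos(\omega+\Delta)t$ has two modes. It is also the single mode $a\cos\theta$ defined by $ae^{i\theta}=e^{i\omega t}(1+\frac12e^{i\Delta t})$. Both decompositions satisfy the inequalities of Corollary \ref{cor-scale} with $A=2$ and with $\e_1$ a constant depending on $s$. So the condition on $\e_1$ is optimal up to the value of the constant.
\end{remark}

\subsection{Noisy, incomplete or sparse samples}

Draw $n$ independent uniform points from each set $E\cap I$, and let $\nu$ give each of them the weight $|E\cap I|/n$. Let the noise values be independent $N(0,\varsigma^2)$ variables, independent of the points.

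\begin{corollary}
Let $f$ be as in Definition \ref{def-slow}. Assume that the supremum in Definition \ref{def-coh} is at most $c_0/2$, that $0<\gamma\le c_0$, and that $\e\le c_0\gamma/2$. There is $C=C(s,A)$ such that, if
\[
n\ge C\,(M^2+\varsigma^2/\gamma^2)\log(nT\Omega),
\]
then the conclusions of Theorem \ref{main} hold with probability at least $1-1/(nT)$.
\end{corollary}
\begin{proof}
Let $\alpha=(\log(nT\Omega)/n)^{1/2}$. It suffices to show that $\|\nu-\nu_0\|_*\le C\alpha$ and $\sigma\le C\varsigma\alpha$ with the stated probability. On a window, the polynomials in the weak norm have, up to constant terms, a net of size $(C\Omega n)^{s-1}$ and uniform accuracy $C/n$.

For $\nu-\nu_0$, apply Hoeffding's inequality and a union bound over the windows, the net, and the intervals with endpoints in $n^{-1}\mathbb Z$. A general interval differs from one of these by parts of two grid cells, and the case $P=0$ bounds their mass by $C\alpha$.

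For $\sigma$, condition on the points. Intervals pick out at most $(n+1)^2$ subsets in each window, and each resulting sum is Gaussian with variance at most $\varsigma^2/n$. A union bound gives $C\varsigma\alpha$ on the net. The error from the net is at most $(C/n)\max|z|$, which is also at most $C\varsigma\alpha$ with the required probability.
\end{proof}

The Nyquist rate is of order $\Omega$ samples per window, while $n$ needs to grow only like $\log\Omega$. The noise in a single sample may be much larger than the signal. Half of each window may be missing, and estimate (b) holds inside the gaps as well.

\section{Conclusion}

We have given a convex relaxation of the nonlinear $L^0$ problem of data-driven time-frequency analysis. For slowly varying modes with small coherence and small noise, and for a suitable $\gamma$, its solution is unique and has exactly the right number of modes. The frequencies may cross, and the estimates hold uniformly on records of any length.

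Several questions remain. Modes that appear or disappear are not covered, and it is natural to ask whether the solution stays accurate away from such events. A cost that adapts its time scale to the frequency would be better suited to data spanning many octaves. Finally, the program $BP_N$ is far too large to be used as it stands. The conditional gradient and dynamic programming methods of \cite{BCFR23,DT24} are natural candidates for a practical solver.

\section*{Appendix}

\begin{proof}\textbf{of Lemma \ref{lem-stat}}:
Let $\mathcal X=H^1(0,T)\times H^s(0,T)$. For $w=(g,h)\in\mathcal X$, write $W=g+ih$ and $\|w\|_I^2=\|g\|_{H^1(I)}^2+\|h\|_{H^s(I)}^2$. For $v=(v_1,\dots,v_M)\in\mathcal X^M$ with $v_k=(g_k,h_k)$, put $[v]=\max_{k,I}\|v_k\|_I$.

Let $a_k^0=a_k-2\gamma$, which lies in $[1/(2A),A]$, and define
\begin{gather*}
b_k=e^{\beta_k}=a_k^0e^{g_k},\qquad\phi_k=\theta_k+h_k,\qquad B_k=a_k^0e^{g_k+ih_k},\\
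r_v=y-\sum_lb_l\cos\phi_l=z+\sum_l\re\big((a_l-B_l)e^{i\theta_l}\big).
\end{gather*}
Equations \eqref{ELa} and \eqref{ELp} say that $\Lambda_k(v)=\sum_I\Lambda_{k,I}(v)$ vanishes for every $k$, where
\begin{align*}
\Lambda_{k,I}(v)w={}&\int_I\big[\gamma b_kg-r_v\re(B_kWe^{i\theta_k})\big]d\nu\\
&+\int_Ib_k\Big[\big((\beta_k')^2+(\phi_k^{(s)})^2\big)g+2\beta_k'g'+2\phi_k^{(s)}h^{(s)}\Big]dt .
\end{align*}
We compare the derivative of $\Lambda_k$ with the form $\Ll_k=\sum_I\Ll_{k,I}$, where
\[
\Ll_{k,I}(\tilde w,w)=\frac12\int_I(a_k^0)^2(\tilde gg+\tilde hh)\,d\nu_0+2\int_Ia_k^0\big(\tilde g'g'+\tilde h^{(s)}h^{(s)}\big)dt .
\]

\emph{Step 1: inverting $\Ll_k$.} By \eqref{poincare}, $\Ll_{k,I}$ is bounded and coercive for the norm $\|\cdot\|_I$. Let $\ell=\sum_I\ell_I$ be a linear functional with $|\ell_I(w)|\le\|w\|_I$. The Lax--Milgram theorem gives a unique $u\in\mathcal X$ with $\Ll_k(u,\cdot)=\ell$. We claim that
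\begin{equation}\label{uloc}
\max_I\|u\|_I\le C .
\end{equation}
We use an exponential weight, as in \cite{Agmon82}. Let $\psi(t)=1/\cosh(\alpha(t-t_0))$ with $0<\alpha\le1$, and put $\psi_I=\psi(t_I)$. Since $|\psi^{(j)}|\le C\alpha\psi$ for $1\le j\le s$, we have $\|\psi u-\psi_Iu\|_I\le C\alpha\psi_I\|u\|_I$. For a small constant $\alpha$, this gives $\Ll_{k,I}(u,\psi u)\ge c\,\psi_I\|u\|_I^2$. Testing the equation with $\psi u$, we get
\[
\sum_I\psi_I\|u\|_I^2\le C\sum_I\psi_I\|u\|_I\le C\Big(\sum_I\psi_I\|u\|_I^2\Big)^{1/2}.
\]
Taking $t_0=t_I$ for each window in turn proves \eqref{uloc}.

\emph{Step 2: the value at $v=0$.} Here $a_l-B_l=2\gamma$ for all $l$. Lemmas \ref{lem-osc} and \ref{lem-inc} give
\[
\int_Ir_0\re(a_k^0We^{i\theta_k})\,d\nu=\gamma\int_Ia_k^0g\,d\nu+O\big((\sigma+\mu\gamma)\|w\|_I\big).
\]
The main term cancels the first term of $\Lambda_{k,I}(0)$. The integral with respect to $dt$ is $O(\e\|w\|_I)$. Hence $|\Lambda_{k,I}(0)w|\le C\eta\|w\|_I$.

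\emph{Step 3: the derivative.} Let $[v]\le\vartheta\le1$, $[\tilde v]\le1$ and $\|w\|_I\le1$. We differentiate $\Lambda_{k,I}(v)w$ in the direction $\tilde v$. There are three contributions.
\begin{itemize}
\item Differentiating $r_v$ gives $\int_I\sum_l\re(B_l\tilde W_le^{i\theta_l})\re(B_kWe^{i\theta_k})\,d\nu$. By Lemma \ref{lem-inc}, this equals $\frac12\int_I|B_k|^2(\tilde g_kg+\tilde h_kh)\,d\nu_0+O(\mu)$. Also $|B_k|^2=(a_k^0)^2+O(\vartheta)$.
\item The rest of the first integral gives $\int_I[\gamma b_k\tilde g_kg-r_v\re(B_k\tilde W_kWe^{i\theta_k})]\,d\nu$. Since $|a_l-B_l|_I\le2\gamma+C\vartheta$, this is $O(\sigma+\gamma+\vartheta)$ by \eqref{crude}.
\item The second integral gives $2\int_Ib_k(\tilde g_k'g'+\tilde h_k^{(s)}h^{(s)})\,dt$, plus terms that contain a factor $\beta_k'$ or $\phi_k^{(s)}$. These factors have norm $O(\e+\vartheta)$ in $L^2(I)$, so the extra terms are $O(\e+\vartheta)$. Also $b_k=a_k^0+O(\vartheta)$.
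\end{itemize}
So the derivative differs from $\Ll_{k,I}(\tilde v_k,w)$ by at most $C(c_0+\vartheta)$.

\emph{Step 4: contraction.} Define $\Gamma(v)_k=v_k-\Ll_k^{-1}\Lambda_k(v)$. By \eqref{uloc} and Step 3, $\Gamma$ has Lipschitz constant at most $C(c_0+\vartheta)$ on the ball $[v]\le\vartheta$. By Step 2, $[\Gamma(0)]\le C\eta$. Choose $\vartheta$ and then $c_0$ small. Then $\Gamma$ maps the ball into itself and has Lipschitz constant at most $1/2$. Its fixed point satisfies $[v]\le C\eta$ and $\Lambda_k(v)=0$ for all $k$. Set $\ha_k=b_k$ and $\hth_k=\phi_k$.
\end{proof}

\begin{proof}\textbf{of Theorem \ref{finite}}:
The bound on the size follows by counting the lattice points and edges in Section \ref{sec-finite}. For the bound on the value, we approximate each $(\ha_k,\hth_k)$ by a path in the graph. After a shift by a multiple of $2\pi$, we may assume $\hth_k(0)\in[0,2\pi)$.

By Lemma \ref{lem-mom}, $\hth_k^{(s)}=p_{s-1}/(2\ha_k)$ has Lipschitz constant at most $C$. Also $\hat\beta_k'=q/(2\ha_k)$ has total variation at most $CV$, because $\int|\hr|\,d\nu\le CV$.

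Define $(b,\phi)$ as follows. Put $b(0)=\ha_k(0)$. Round the initial values of $\hth_k,\dots,\hth_k^{(s-1)}$ to the lattice, which changes each by at most $\tau$. On each grid cell, let $\beta'$ and $\phi^{(s)}$ be the values of $\hat\beta_k'$ and $\hth_k^{(s)}$ at the left endpoint, rounded to $\tau\mathbb Z$. The functions $g=\log(b/\ha_k)$ and $h=\phi-\hth_k$ then satisfy
\[
\int_0^T\big(|g'|+|h^{(s)}|\big)dt\le C\tau V,\qquad|g|+\sum_{j<s}|h^{(j)}|\le C\tau VT^{s-1}.
\]
For $N\ge C_1VT^s$ with $C_1$ large, $(b,\phi)$ is an atom, it is a path in the graph, and it is near $k$ on every window.

Since $g'$ and $h^{(s)}$ are bounded, $\sum_ID_I^2\le C\tau VT^s$. Lemma \ref{lem-cert} gives $Q(b,\phi)\le C\tau VT^s$. The mixture $\Pi$ of these $M$ atoms also satisfies $|f_\Pi-\hat f|\le CM\tau VT^{s-1}$. By \eqref{gap},
\[
\E(\Pi)-\E(\hat\Pi)\le CM^2\tau VT^s ,
\]
which is the stated bound.
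\end{proof}

\end{document}
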